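# Exact reductions of the Linear Complementarity Problem to a General LCP: existence and a noncomputable lower bound on their size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandes, Friedlander, Guedes and Júdice transform any Linear Complementarity Problem (LCP) into a General LCP whose merit function has only solutions as stationary points. Some of these solutions fail to solve the LCP. We ask when another transformation, with fixed matrices and with constant vectors and recovery map affine in the right-hand side, can avoid this defect.

For a Q-matrix and all right-hand sides, such an exact reduction with a positive semi-definite matrix exists if and only if the given matrix is column sufficient. One with a row sufficient matrix exists if and only if the given matrix is $P_0$. When the right-hand side ranges over a triangle, existence is undecidable, and the size of the smallest exact reduction has no computable bound. With three parameters, the same holds for positive semi-definite reductions of row sufficient LCPs.

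**Keywords:** Linear complementarity problems, merit functions, sufficient matrices, extended formulations, undecidability.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for a vector $z$ with

$$w=q+Mz,\quad z\ge0,\quad w\ge 0,\quad z^Tw=0. \tag{1}$$

Fernandes, Friedlander, Guedes and Júdice [7] study the General Linear Complementarity Problem (GLCP), mainly in the form

$$\hat q+\hat Mu+\hat Ny\ge0,\qquad \hat p+\hat Sy\ge0, \tag{2}$$

$$u\ge0,\quad y\ge0,\quad u^T(\hat q+\hat Mu+\hat Ny)=0, \tag{3}$$

where $u\in\mathbb R^{\hat n}$, $y\in\mathbb R^l$ and $\hat p\in\mathbb R^m$. When $\hat M$ is positive semi-definite (PSD), not necessarily symmetric, this problem is polynomially solvable [11] and is called a PGLCP.

A matrix $M$ is row sufficient (RS) if the inequalities $x_i(M^Tx)_i\le0$, for all $i$, force all these products to vanish. It is column sufficient if $M^T$ is RS. It is a $P_0$-matrix if its principal minors are nonnegative, and a Q-matrix if (1) is solvable for every $q$. PSD matrices are row and column sufficient, and RS matrices are $P_0$ [5].

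Two theorems are proved in [7]. The first concerns a feasible GLCP with an RS matrix, and says that every stationary point of a certain smooth merit function on the nonnegative orthant is a solution. The second attaches to any feasible LCP a PGLCP with $\hat n+l+m=4n+1$ and with a variable $\lambda_0\le1$. Its solutions with $\lambda_0<1$ solve the LCP. Those with $\lambda_0=1$ need not: in fact every feasible point of the LCP extends to such a solution. The authors therefore call for heuristics that choose the starting point of the minimization.

No heuristic would be needed if all solutions of the GLCP solved the LCP. For a single LCP this can be arranged trivially, by writing a solution into the data. The construction of [7], however, is uniform in $q$: its matrices depend only on $M$, and $q$ enters the constant vectors affinely. We keep this requirement and consider a family

$$\mathrm{LCP}(q(t),M),\qquad t\in T, \tag{4}$$

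where $T$ is a nonempty polyhedron and $q(\cdot)$ is affine. Its solution sets are denoted by $\mathrm{SOL}(t)$.

**Definition.** An *exact reduction* of (4) consists of fixed real matrices $\hat M,\hat N,\hat S$ and affine maps $\hat q(t)$, $\hat p(t)$, $\pi(t,u,y)$ such that, for every $t\in T$,

i) the GLCP (2)–(3) has a solution;

ii) $\pi(t,u,y)\in\mathrm{SOL}(t)$ for each of its solutions $(u,y)$.

Its *size* is $\hat n+l+m$. It is a *PSD reduction* or an *RS reduction* according to the class of $\hat M$.

With an exact RS reduction, every stationary point of the merit function of [7] yields a solution of the LCP. We determine the Q-matrices for which such reductions exist over all right-hand sides. We then show that, for families with two parameters, they may exist and yet be larger than any prescribed computable function of $n$.

The closest earlier notion is Mangasarian's class of LCPs solvable by one linear program [14]. The optimality conditions of such a program give an exact PSD reduction whenever its cost vector is independent of $q$. Biefel and Schmidt [3] relate the existence of an affine solution function for an LCP with uncertain right-hand side to mixed-integer feasibility. The sets representable by unrestricted complementarity constraints are described in [2], and lower bounds on the size of linear formulations go back to Yannakakis [19].

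For reductions to the GLCP (2)–(3), the only earlier obstacle that we know of is the NP-hardness of the LCP, which holds already for $P_0$-matrices [12]. That obstacle is conditional and applies only to reductions of polynomial size. The results below need neither restriction.

Section 2 characterizes the families that have an exact PSD reduction. Section 3 treats Q-matrices, and Section 4 proves the lower bound. The last section discusses the scope of the results.

## 2 Exact reductions and selections of the solution set

We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, $x^+=\max(x,0)$ and $x^-=(-x)^+$.

A multifunction is *polyhedral* if its graph is a finite union of closed convex polyhedra. A single-valued polyhedral multifunction is continuous and piecewise affine, and we call it *PL*. For example, the optimality conditions show that the projection of a point $x'$ onto $\{x:Bx\ge s\}$ is PL in $(x',s)$ wherever that set is nonempty.

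We use the following known facts.

**(F1)** [5] If $M$ is RS and (1) is feasible, then (1) is solvable, and its solutions are exactly the stationary points of $z^T(q+Mz)$ on its feasible set. A matrix is column sufficient if and only if the solution set of (1) is convex for every $q$.

**(F2)** [16] If $\Gamma$ is polyhedral, $s_j\to s$ and $x_j\in\Gamma(s_j)$, then $\Gamma(s)\ne\emptyset$ and $\operatorname{dist}(x_j,\Gamma(s))\to0$. The sequence $x_j$ need not be bounded.

**(F3)** [15] A real PL function on $\mathbb R^d$ is a maximum of minima of finitely many affine functions.

A *selection* of (4) is a polyhedral multifunction $G$ on $T$ with $\emptyset\ne G(t)\subset\mathrm{SOL}(t)$. Two solutions $z,z'$ of the same LCP, with slacks $w,w'$, are *compatible* if $z^Tw'=z'^Tw=0$. This holds exactly when their midpoint is a solution.

We first show that the absence of spurious stationary points forces approximate solutions that vary continuously with the data.

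**Lemma 1** *If (4) has an exact RS reduction, then it has a selection $G$ with the following property. Given a polytope $P\subset T$, points $t^0\in P$ and $z^0\in G(t^0)$, and $\varepsilon>0$, there is a continuous $\zeta:P\to\mathbb R^n$ with $\zeta(t^0)=z^0$ such that every $t\in P$ satisfies*

$$\|t-t'\|\le\varepsilon,\quad \|\zeta(t)-z'\|\le\varepsilon\qquad\text{for some } t'\in P,\ z'\in G(t'). \tag{5}$$

*If the reduction is PSD, then $G$ also has convex values.*

**Proof:** Let $y(t)$ be the $y$-part of the least-norm point satisfying the linear constraints of the GLCP. It is PL. Put $b(t)=\hat q(t)+\hat Ny(t)$, and let $F(t)$ and $U(t)$ be the feasible set and the solution set of LCP$(b(t),\hat M)$. By (F1), $U(t)\ne\emptyset$. Hence

$$G(t)=\pi(t,U(t),y(t))$$

is a selection, and its values are convex when $\hat M$ is PSD.

Choose $\bar u\in U(t^0)$ with image $z^0$. Let $f_t(u)=u^T(b(t)+\hat Mu)$ and $L=1+\|\hat M+\hat M^T\|$. Writing $\Pi_t$ for the projection onto $F(t)$, define the continuous functions

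$$u^0(t)=\Pi_t(\bar u),\qquad u^{j+1}(t)=\Pi_t\big(u^j(t)-L^{-1}\nabla f_t(u^j(t))\big).$$

Since $\bar u$ minimizes $f_{t^0}$ on $F(t^0)$, we have $u^j(t^0)=\bar u$ for all $j$.

We claim that $f_t(u^j(t))$ decreases to zero for each $t$. The argument follows Luo and Tseng [13], and we omit $t$ from the notation. The projection satisfies

$$\big(\nabla f(u^j)+L(u^{j+1}-u^j)\big)^T(u-u^{j+1})\ge0\quad\text{for all }u\in F. \tag{6}$$

Taking $u=u^j$ gives $f(u^{j+1})\le f(u^j)-\frac L2\|u^{j+1}-u^j\|^2$. As $f\ge0$ on $F$, the steps tend to zero.

By (6), $u^{j+1}$ is a stationary point on $F$ of $f(u)+c_j^Tu$, where

$$c_j=\nabla f(u^j)-\nabla f(u^{j+1})+L(u^{j+1}-u^j)\to0.$$

The set of these stationary points is a polyhedral multifunction of the linear perturbation, and its value at zero is $U$ by (F1). So (F2) gives $u^*_j\in U$ with $d_j=\|u_j^*-u^{j+1}\|\to0$. Expanding $f$ at $u^{j+1}$ and using (6), we get

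$$0=f(u^*_j)\ge f(u^{j+1})-\|c_j\|d_j-\tfrac L2d_j^2,$$

which proves the claim.

By Dini's theorem the convergence is uniform on $P$. Hence the componentwise minimum $\rho^j(t)=\min(u^j(t),\,b(t)+\hat Mu^j(t))$ tends to zero uniformly on $P$. The multifunction

$$\Gamma(t,\rho)=\{\pi(t,u,y(t)):\ \min(u,\,b(t)+\hat Mu)=\rho\}$$

is polyhedral, and $\Gamma(t,0)=G(t)$. Moreover $\zeta_j(t)=\pi(t,u^j(t),y(t))$ lies in $\Gamma(t,\rho^j(t))$.

Suppose that every $\zeta_j$ violates (5) at some $t_j\in P$. Along a subsequence $t_j\to t'\in P$, and (F2) gives $\operatorname{dist}(\zeta_j(t_j),G(t'))\to0$. This is a contradiction, so some $\zeta_j$ has the required properties. $\square$

For the opposite direction we construct a PSD problem that locates its parameter among finitely many cones.

**Lemma 2** *Let $C_1,\dots,C_K$ be polyhedral cones in $\mathbb R^d$, let $E$ be a matrix with $d$ independent columns, and put $\psi(s)=\|Es\|_1$. There is an LCP with a fixed PSD matrix and a constant vector affine in $s$ which is solvable for every $s\in\bigcup_kC_k$. For such $s$, each of its solutions gives, through fixed linear maps, vectors $s^k$ and numbers $\lambda_k$ with*

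$$\sum_ks^k=s,\qquad \lambda_k=\psi(s^k),\qquad\sum_k\lambda_k=\psi(s),\qquad s^k=0\ \text{ if } s\notin C_k. \tag{7}$$

**Proof:** Write $C_k=\{s:B_ks\ge0\}$ and $\delta_k(s)=\psi(s)+e^T(B_ks)^-$. Then $\delta_k(s)\ge\psi(s)$, with equality exactly on $C_k$. We look for a point $x=(s^1,\dots,s^K,\lambda,\mu)$ that solves both of the programs

$$\min_{s^1,\dots,s^K,\lambda}\ \sum_k(1+\mu_k)\lambda_k\quad\text{subject to}\quad \lambda_k\ge\psi(s^k),\ \ \sum_ks^k=s, \tag{8}$$

$$\min_{\mu}\ \sum_k\big(\tfrac12\mu_k^2-\lambda_k\mu_k\big)\quad\text{subject to}\quad\mu_k\ge\delta_k(s). \tag{9}$$

Since $\psi$ and $\delta_k$ are maxima of finitely many linear forms, all the constraints together can be written as $Jx\ge c(s)$, with $c$ linear. The gradients of the two objectives in their own variables form the vector $(0,\,e+\mu,\,\mu-\lambda)=Hx+h$, where $x^THx=\|\mu\|^2$.

Put $x=x'-x''$ with $x',x''\ge0$. The joint optimality conditions are then the LCP with matrix and constant vector

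$$\begin{bmatrix}H&-H&-J^T\\-H&H&J^T\\J&-J&0\end{bmatrix},\qquad\begin{bmatrix}h\\-h\\-c(s)\end{bmatrix}.$$

This matrix is PSD.

In any solution $\mu\ge0$. With $\mu_*=\min_k\mu_k$, the feasible points of (8) satisfy

$$\sum_k(1+\mu_k)\lambda_k\ \ge\ (1+\mu_*)\sum_k\lambda_k\ \ge\ (1+\mu_*)\sum_k\psi(s^k)\ \ge\ (1+\mu_*)\psi(s).$$

The last value is attained by assigning all of $s$ to an index with $\mu_k=\mu_*$. So equality holds throughout at an optimum. This gives the first three relations of (7), and $\lambda_k=0$ unless $\mu_k=\mu_*$.

Now $\lambda_k\le\psi(s)\le\delta_k(s)$, so (9) gives $\mu_k=\delta_k(s)$. Thus $\mu_k=\mu_*$ exactly when $s\in C_k$, and (7) follows.

Finally, a solution is obtained by taking $\mu_k=\delta_k(s)$ and assigning all of $s$ to one cone that contains it. $\square$

**Theorem 1** *The following statements about the family (4) are equivalent.*

*i) It has an exact PSD reduction.*

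*ii) It has a selection with convex values.*

*iii) $T$ is a finite union of polyhedra $T_k$, and there are affine maps $z^k$ with $z^k(t)\in\mathrm{SOL}(t)$ on $T_k$, such that $z^j(t)$ and $z^k(t)$ are compatible for all $t\in T_j\cap T_k$.*

**Proof:** Lemma 1 shows that i) implies ii).

Assume ii). For each polyhedron in the graph of the selection, the least-norm point of its fibre over $t$ is a PL function on its projection. The affine pieces of these functions cover $T$. They are compatible because the values of the selection are convex. This proves iii).

Assume iii), and put $s=(1,t)$. Choose polyhedral cones $C_k$ and matrices $Q$, $Z_k$ such that

$$T_k=\{t:(1,t)\in C_k\},\qquad q(t)=Qs,\qquad z^k(t)=Z_ks.$$

Let $W_k=Q+MZ_k$. Apply Lemma 2 with $E$ formed by the rows of the identity and of all the $Z_k$ and $W_k$. From a solution recover

$$z=\sum_kZ_ks^k,\qquad\text{so that}\qquad w=q(t)+Mz=\sum_kW_ks^k.$$

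Only indices with $t\in T_k$ contribute to these sums.

Let $\ell$ be a row of $E$. The equality $\sum_k\psi(s^k)=\psi(s)$ implies that every nonzero $\ell(s^k)$ has the same strict sign as $\ell(s)$. Hence, for $t\in T_k$, the vectors $Z_ks^k$ and $W_ks^k$ are nonnegative, and their supports lie in those of $z^k(t)$ and of its slack. Compatibility now gives $z^Tw=0$, so $z\in\mathrm{SOL}(t)$. $\square$

In particular, the variables $y$ can affect the size of an exact PSD reduction, but not its existence.

RS matrices allow more than PSD matrices because of the following observation.

**Lemma 3** *If $M_1$ is PSD and $M_2$ is lower triangular with unit diagonal, then $\begin{bmatrix}M_1&0\\C&M_2\end{bmatrix}$ is RS for every $C$.*

**Proof:** Let $(x,x')$ satisfy the inequalities in the definition of an RS matrix. Those of the second block read $x'_i(M_2^Tx')_i\le0$. Taken from the last index to the first, they give $x'=0$. The remaining products are $x_i(M_1^Tx)_i$. They are nonpositive and have a nonnegative sum, so they vanish. $\square$

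## 3 Application to Q-matrices

In this section $T=\mathbb R^n$ and $q(t)=t$, so one reduction must serve all right-hand sides.

**Theorem 2** *Let $M$ be a Q-matrix. The family LCP$(q,M)$, $q\in\mathbb R^n$, has*

*a) an exact PSD reduction if and only if $M$ is column sufficient;*

*b) an exact RS reduction if and only if $M$ is a $P_0$-matrix.*

**Proof:** *Step 1: an exact RS reduction reaches every solution.* Let $G$ be the selection of Lemma 1. Put $\Phi(x)=x^+-Mx^-$, and let $\kappa$ be a Lipschitz constant of $\Phi$. The map $z\mapsto x=w-z=q+(M-I)z$ is a bijection from $\mathrm{SOL}(q)$ onto $\Phi^{-1}(q)$. Let $X(q)$ be the image of $G(q)$, and fix $x^0\in X(0)$.

Let $\Omega$ be the closed ball with centre $x^0$ and arbitrary radius $\rho>0$. Let $D$ be the closed ball with centre $0$ and radius $r=\kappa\rho+3$. Take $0<\varepsilon\le1$. Lemma 1, applied to a cube containing $D$ with a sufficiently small tolerance, gives a continuous $g:D\to\mathbb R^n$ such that $g(0)=x^0$ and

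$$\|\Phi(g(q))-q\|\le\varepsilon,\qquad\operatorname{dist}\big((q,g(q)),\operatorname{graph}X\big)\le\varepsilon\qquad(q\in D). \tag{10}$$

For $\|q\|=r$ we have $\kappa\|g(q)-x^0\|\ge r-1>\kappa\rho$. So the Brouwer degree $\deg(g,D,x)$ is defined and is the same for all $x\in\Omega$.

As in the usual proof of invariance of domain [6], consider the homotopy

$$g\Big(\frac{q}{1+\tau}\Big)-g\Big(\frac{-\tau q}{1+\tau}\Big),\qquad0\le\tau\le1.$$

On $\partial D$ its two arguments are at distance $r>2\varepsilon$, so by (10) it does not vanish there. It joins $g-x^0$ to an odd map. By Borsuk's theorem the degree is odd, and hence $\Omega\subset g(D)$.

It follows from (10) that $(\Phi(x),x)$ is within $2\varepsilon$ of the graph of $X$ for every $x\in\Omega$. This graph is closed, and $\varepsilon$ and $\rho$ are arbitrary. Therefore $G(q)=\mathrm{SOL}(q)$ for all $q$.

*Step 2: part a).* If an exact PSD reduction exists, Step 1 and Lemma 1 show that all solution sets are convex. So $M$ is column sufficient by (F1). Conversely, for a column sufficient Q-matrix, SOL is itself a selection with convex values, and Theorem 1 applies.

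*Step 3: necessity in b).* Let $\det M_{\alpha\alpha}\ne0$, where $\alpha$ is an index set, possibly empty. Let $x^\alpha$ have entries $-1$ on $\alpha$ and $1$ elsewhere, and let $V$ be the closed ball of radius $1/2$ around it. On $V$ we have $\Phi(x)=A_\alpha x$, where $\det A_\alpha=\det M_{\alpha\alpha}$.

Put $q^\alpha=A_\alpha x^\alpha$. Choose $\sigma\in(0,1]$ with $\|\Phi(x)-q^\alpha\|>2\sigma$ on $\partial V$, and let $U$ be the closed ball of radius $\sigma$ around $q^\alpha$.

In Step 1, take $\rho$ so large that $x^\alpha\in\Omega$, and take $\varepsilon<\sigma$. One choice serves all $\alpha$. Since $\|q^\alpha\|\le\kappa\rho$, the ball $U$ lies in the interior of $D$. By (10), the nonempty set $g^{-1}(x^\alpha)$ lies in the interior of $U$, and $g(U)$ misses $\partial V$. As $g(U)$ is connected, $g(U)\subset V$.

Thus $\|A_\alpha g(q)-q\|<\sigma$ on $U$, so $\deg(A_\alpha g,U,q^\alpha)=1$. By excision,

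$$\deg(g,D,x^\alpha)=\operatorname{sign}\det M_{\alpha\alpha}.$$

The left side does not depend on $\alpha$, and it equals $1$ for $\alpha=\emptyset$. Hence $M$ is a $P_0$-matrix.

*Step 4: sufficiency in b).* For a Q-matrix in $P_0$, the only solution of LCP$(0,M)$ is zero [1]. For $\varepsilon>0$, the matrix $M+\varepsilon I$ has positive principal minors. So LCP$(\xi,M+\varepsilon I)$ has a unique solution $z_\varepsilon(\xi)$ [4], which is PL in $\xi$. There is a constant $c$ with

$$\|z_\varepsilon(\xi)\|\le c\|\xi\|\quad\text{for all }\xi\text{ and all sufficiently small }\varepsilon. \tag{11}$$

Otherwise a normalized sequence would converge to a nonzero solution of LCP$(0,M)$.

Let $A=[\,I\ \ {-M}\,]$. Form $E$ from the rows of $B^{-1}$, for all nonsingular $n\times n$ column submatrices $B$ of $A$. The hyperplanes defined by these rows cut $\mathbb R^n$ into open cones, whose closures we call $C_1,\dots,C_K$. Choose $\xi_k$ in the interior of $C_k$ with $|\ell(\xi_k)|\ge2$ for every row $\ell$ of $E$.

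Take any solution of the LCP of Lemma 2 for $s=q$, and put $\xi=\sum_k\lambda_k\xi_k$. By (7),

$$\|\xi\|\le\psi(q)\max_k\|\xi_k\|,\qquad \operatorname{sign}(\ell(q))\,\ell(\xi)\ge2\psi(q)\ \text{ whenever }\ell(q)\ne0.$$

By (11) we can fix $\varepsilon$, independently of $q$ and $\lambda$, so that $\psi(\varepsilon z_\varepsilon(\xi))\le\psi(q)$. Let $\tilde x=(w_\varepsilon,z_\varepsilon)$ be the slack and the solution of LCP$(\xi,M+\varepsilon I)$. Then $\tilde q=A\tilde x=\xi+\varepsilon z_\varepsilon$ satisfies

$$\operatorname{sign}(\ell(q))\,\ell(\tilde q)\ge\psi(q)\ge|\ell(q)|\quad\text{whenever }\ell(q)\ne0. \tag{12}$$

We claim that the system

$$Ax=q,\qquad0\le x\le(n+1)\tilde x \tag{13}$$

is consistent. Consider the nonnegative solutions of $Ax=\tilde q$ whose support lies in that of $\tilde x$. They form a polyhedron of dimension at most $n$, which is bounded because LCP$(0,M)$ has only the zero solution. So $\tilde x$ is a convex combination of at most $n+1$ vertices, and one of them satisfies $x'\le(n+1)\tilde x$.

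Extend the columns in the support of $x'$ to a basis $B$ of $A$, so that $x'_B=B^{-1}\tilde q\ge0$. Let $x_B=B^{-1}q$, with the other coordinates of $x$ equal to zero. By (12), $0\le x\le x'$, which proves the claim.

Since $\tilde x$ is complementary, every solution $x=(w,z)$ of (13) solves LCP$(q,M)$. The least-norm solution of (13) is PL on the polyhedral cone of pairs $(q,\tilde x)$ for which (13) is consistent. Composing with the projection onto that cone extends it to all pairs. We have thus expressed a solution of LCP$(q,M)$ as a PL function of $(q,\lambda)$, defined on the whole space.

By (F3), this function is an affine combination of $q$, $\lambda$ and finitely many quantities $r_i=c_i^+$, where $c_i$ is affine in $q,\lambda,r_1,\dots,r_{i-1}$. The relation $r_i=c_i^+$ says that $r_i$ and $r_i-c_i$ are nonnegative and complementary. Append these conditions to the LCP of Lemma 2. The resulting matrix is RS by Lemma 3, and we have an exact RS reduction. $\square$

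Small matrices already show these limits. Consider

$$M'=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad M''=\begin{bmatrix}1&1&0\\1&1&0\\1&-1&1\end{bmatrix}.$$

Positive matrices are Q-matrices [4], and so are block triangular matrices with positive diagonal blocks. Since $\det M'<0$, the matrix $M'$ has no exact RS reduction of any size.

The matrix $M''$ is RS by Lemma 3. For $q=(-1,-1,0)$ it has the incompatible solutions $(1,0,0)$ and $(0,1,1)$, so it has no exact PSD reduction. Its transpose is not RS, but it does have an exact PSD reduction.

## 4 A lower bound on the size of exact reductions

We now let the right-hand side range over a polytope of dimension two or three.

**Theorem 3** *Let $f:\mathbb N\to\mathbb N$ be any computable function. For infinitely many $n$ there is a family (4) of order $n$ of the following kind a), and for infinitely many $n$ there is one of kind b). In both, the data are rational and $M$ has entries in $\{0,\pm1\}$.*

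*a) $T$ is a triangle and $M$ is a lower triangular $P_0$-matrix. The family has an exact PSD reduction, but no exact RS reduction of size at most $f(n)$.*

*b) $T$ is a triangular prism and $M$ is RS. The family has an exact PSD reduction, but none of size at most $f(n)$.*

*Furthermore, for rational families with $T$ and $M$ as in a), the existence of an exact RS reduction and that of an exact PSD reduction are undecidable. With $T$ and $M$ as in b), the existence of an exact PSD reduction is undecidable. This remains so when every LCP of the family is solvable.*

The proof encodes the contractibility of a loop as a selection problem. This idea comes from distributed computing, where it is due to Gafni and Koutsoupias [8] and was extended by Herlihy and Rajsbaum [10].

Let $\Delta$ be a finite simplicial complex on $\{1,\dots,\nu\}$ with maximal faces $F_1,\dots,F_K$. With $\alpha_k(a)=\sum_{i\notin F_k}a_i$, its geometric realization is

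$$|\Delta|=\{a\in\mathbb R^\nu:\ a\ge0,\ e^Ta=1,\ \min_k\alpha_k(a)=0\}.$$

We assume that $\Delta$ contains the edges $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, and call their union $\gamma$.

No algorithm decides whether $\gamma$ is null-homotopic in $|\Delta|$. Indeed, the word problem for finitely presented groups is unsolvable, by the theorem of Novikov and Boone [17]. Given a presentation and a word $W$, add a generator $c$ and the relation $c=W$. Then triangulate the presentation complex so that the loop $c$ has three edges. This loop is null-homotopic exactly when $W$ represents the identity.

We use the fixed triangle

$$T_0=\{t\in\mathbb R^3:\ t_1+t_2+t_3=-1,\ \ t_i\le\tfrac12\ (i=1,2,3)\}.$$

A point of $T_0$ has at most two positive coordinates, and $e^Tt^+\le1$.

**Lemma 4** *i) If $\gamma$ is null-homotopic, there is a PL map $a:T_0\to|\Delta|$ with $a_i(t)\ge t_i$ for $i=1,2,3$.*

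*ii) Suppose that for every $\varepsilon>0$ there is a continuous $a:T_0\to\mathbb R^\nu$ with $\operatorname{dist}(a(t),|\Delta|)\le\varepsilon$ and $a_i(t)\ge t_i-\varepsilon$ for $i=1,2,3$. Then $\gamma$ is null-homotopic.*

**Proof:** i) First let $\max_it_i\ge0$, and put $b_i=3(t_i-\min_jt_j)$. Since $\min_jt_j\le-1/3$, we have $t^+\le b$ and $e^Tt^+\le1\le e^Tb$. So the set

$$\{a\in\mathbb R^3:\ t^+\le a\le b,\ e^Ta=1\}$$

is nonempty. Let $a(t)$ be its least-norm point, padded with zeros. This map is PL, and its values lie in $\gamma$ because some $b_i$ vanishes.

It remains to define $a$ on the inner triangle $\{t\in T_0:t\le0\}$, where the required inequalities hold automatically. On the boundary of this triangle, $a$ is a PL loop in $\gamma$, and so it is null-homotopic in $|\Delta|$. It therefore extends continuously over the triangle. By relative simplicial approximation [20], the extension can be chosen PL.

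ii) Take $\varepsilon<1/(2\nu)$, and let $c(t)=(a(t)-\varepsilon e)^+$. If $a^*\in|\Delta|$ is within $\varepsilon$ of $a(t)$, then the support of $c(t)$ lies in that of $a^*$. Also $c(t)\ne0$, since some $a^*_i\ge1/\nu$. Hence $\bar c=c/e^Tc$ maps $T_0$ continuously into $|\Delta|$.

On the side $t_i=1/2$ we have $c_i\ge1/2-2\varepsilon>0$. Near the corner between sides $i$ and $j$, both $c_i$ and $c_j$ are therefore positive. Let $\beta:\partial T_0\to\gamma$ stay at vertex $i$ along side $i$, except in these corner neighbourhoods, where it crosses the edge $\{i,j\}$.

The loop $\beta$ goes once around $\gamma$, and the support of $\beta(t)$ lies in that of $\bar c(t)$. So the linear homotopy between $\beta$ and $\bar c|_{\partial T_0}$ stays in $|\Delta|$. The latter loop extends over $T_0$, and thus $\gamma$ is null-homotopic. $\square$

**Proof of Theorem 3:** We construct two families from $\Delta$.

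*The first family.* Let $T=T_0$. The variables are $a\in\mathbb R^\nu$, then $r_2,\dots,r_K$, then six variables that occur in no slack. The slacks of the $a_i$ are identically zero. The slack of $r_k$ is

$$r_k+\sum_{2\le j<k}r_j+\alpha_k(a)-\alpha_1(a).$$

The last six slacks are

$$a_1-t_1,\quad a_2-t_2,\quad a_3-t_3,\quad e^Ta-1,\quad1-e^Ta,\quad\sum_{j=2}^Kr_j-\alpha_1(a).$$

The matrix is lower triangular, with entries in $\{0,\pm1\}$ and diagonal in $\{0,1\}$. So it is a $P_0$-matrix.

Put $m_k=\alpha_1(a)-\sum_{2\le j\le k}r_j$. Complementarity gives $r_k=(m_{k-1}-\alpha_k(a))^+$, that is, $m_k=\min(m_{k-1},\alpha_k(a))$. The last slack is then $-\min_k\alpha_k(a)$. Hence $a$ is part of a solution exactly when

$$a\in|\Delta|,\qquad a_i\ge t_i\quad(i=1,2,3). \tag{14}$$

In that case $r$ is a PL function of $a$, and the last six variables may be set to zero. For each $t\in T_0$, some point of $\gamma$ satisfies (14), so every LCP of the family is solvable.

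If $\gamma$ is null-homotopic, Lemma 4 i) gives a single-valued selection, and Theorem 1 gives an exact PSD reduction. If an exact RS reduction exists, Lemma 1 and (14) provide the maps of Lemma 4 ii). Thus, for this family,

$$\gamma\text{ is null-homotopic}\iff\text{an exact PSD reduction exists}\iff\text{an exact RS reduction exists}. \tag{15}$$

*The second family.* Let $T=T_0\times[-1,1]$, with points $(t,\tau)$. Consider the following linear program in $a\in\mathbb R^\nu$ and $b\in\mathbb R^K$:

$$\begin{array}{ll}\text{Minimize}&\tau\,e^Tb\\ \text{subject to}&e^Ta+e^Tb\ge1,\qquad -e^Ta-e^Tb\ge-1\\&a_i+e^Tb\ge t_i\quad(i=1,2,3)\\&a\ge0,\quad b\ge0.\end{array} \tag{16}$$

It is always solvable. For $\tau>0$ its optimal points have $b=0$, and for $\tau<0$ they have $a=0$. Its optimality conditions form an LCP with a skew-symmetric matrix and a constant vector affine in $(t,\tau)$.

Append variables $r_1,\dots,r_K$ with slacks $r_k-\alpha_k(a)+b_k$, so that

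$$r_k=(\alpha_k(a)-b_k)^+.$$

The whole matrix has entries in $\{0,\pm1\}$ and is RS by Lemma 3. Every LCP of this family is solvable.

Any two solutions of the skew-symmetric block are compatible. Therefore two solutions of the whole LCP are incompatible exactly when some $\alpha_k(a)-b_k$ is positive at one and negative at the other. We claim that

$$\gamma\text{ is null-homotopic}\iff\text{an exact PSD reduction exists}. \tag{17}$$

Let $\gamma$ be null-homotopic, and take $a(t)$ from Lemma 4 i). Cover $T_0$ by finitely many polytopes $P_j\subset T_0$ on which this map is affine. Its support at a relative interior point of $P_j$ contains all its supports on $P_j$. So there is an index $k(j)$ with $\alpha_{k(j)}(a(t))=0$ on $P_j$. We define affine solutions of two types.

1. On $P_j\times[0,1]$, take $a=a(t)$, $b=0$, zero multipliers and $r_k=\alpha_k(a(t))$.
2. On $P_j\times[-1,0]$, take $a=0$, $r=0$, and $b$ equal to the unit vector of index $k(j)$. The second constraint of (16) gets the multiplier $-\tau$, and the other multipliers are zero.

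All the quantities $\alpha_k(a)-b_k$ are nonnegative for the first type and nonpositive for the second. So solutions of the same type are compatible. A solution of the second type over $P_j$ has a negative value only at $k(j)$. A solution of the first type at the same $t\in P_j$ has the value zero there. Thus all the pieces are compatible, and Theorem 1 gives an exact PSD reduction.

Conversely, let an exact PSD reduction exist. Let $G$ be the selection of Lemma 1, and let $G'$ be its projection onto the coordinates $(a,b)$. The graph of $G'$ is a bounded finite union of polyhedra, hence compact. We show that for each $\varepsilon>0$ there is $\tau\in(0,1]$ such that

$$\operatorname{dist}(a,|\Delta|)\le\varepsilon\quad\text{for all }t\in T_0\text{ and }(a,b)\in G'(t,\tau). \tag{18}$$

If not, letting $\tau\downarrow0$ gives some $t\in T_0$ and $(a,0)\in G'(t,0)$ with $a\notin|\Delta|$. Then $\alpha_k(a)>0$ for all $k$. Letting $\tau\uparrow0$ at this same $t$ gives $(0,b)\in G'(t,0)$ with $b_k>0$ for some $k$. The corresponding solutions are incompatible, which contradicts the convexity of $G(t,0)$.

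For $\tau>0$ all solutions satisfy $a_i\ge t_i$ for $i=1,2,3$. So (18) and Lemma 1, applied to $P=T_0\times\{\tau\}$, provide the maps of Lemma 4 ii) with $2\varepsilon$ in place of $\varepsilon$. This proves (17).

*Undecidability and size.* Both families are computable from $\Delta$, so (15) and (17) prove the statements on undecidability. To pass to size we use a standard argument from the theory of formal languages [9].

Fix $\hat n$, $l$ and $m$. The existence of an exact PSD reduction, or of an exact RS reduction, with these dimensions is a first-order sentence over the real field with rational coefficients. Such sentences are decidable by Tarski's theorem [18]. We can therefore decide whether a given family has a reduction of either class of size at most $f(n)$.

Suppose that a) holds for only finitely many $n$. Only finitely many complexes give a family of any one order. By (15), after increasing $f$ at finitely many arguments, $\gamma$ is null-homotopic exactly when the first family has an exact RS reduction of size at most $f(n)$. The modified $f$ is still computable, so null-homotopy would be decidable. This contradiction proves a). The same argument with (17) proves b). $\square$

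In part b) the family is its own exact RS reduction, of size $n$. So the step from PSD to RS matrices in the first theorem of [7] can save more than any computable amount, even when a PSD formulation is available.

Two parameters are the fewest possible in part a). Suppose that $T$ is a segment and that an exact PSD reduction exists. The pieces in Theorem 1 iii) can be taken to be consecutive intervals. On each of them, one variable of every pair $(z_i,w_i)$ vanishes identically. If two pieces share such a pattern, we interpolate linearly from the start of the first to the end of the second. This preserves the values at the remaining breakpoints, and hence compatibility. At most $2^n$ pieces remain, and Lemma 2 gives a reduction whose size is bounded by a computable function of $n$.

## 5 Conclusions

The unwanted solutions in the reduction of [7] cannot in general be removed by a better choice of GLCP. For Q-matrices and all right-hand sides, a PGLCP can avoid them exactly for the column sufficient matrices. A GLCP with an RS matrix can avoid them exactly for the $P_0$-matrices. For families with two parameters, their removal is undecidable, and when it is possible its cost has no computable bound.

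These statements concern reductions with fixed matrices, affine constant vectors and affine recovery. They do not cover transformations that place $q$ inside the matrices. They are also not bounds on running time, since each single LCP of Section 4 is easy to solve.

The reductions constructed in Theorem 2 are very large, and Theorem 3 does not apply to that setting. We leave open whether every column sufficient Q-matrix has an exact PSD reduction of polynomial size.
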